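# DOES THE REGRET ACTOR EXPLORE? A CUBE-ROOT LAW FOR RELAXED REGRET

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An actor that minimizes worst-case regret against its critic also chooses the data on which that critic is trained. We ask whether this loop learns without added exploration. We study the three objectives behind Distributionally Robust Relaxed Regret Optimization (DR3O): hard, canonical soft, and relaxed regret. With $K$ actions and temperature $\tau$, they differ by at most $\tau\log K$, and the relaxed objective lies between the other two. Nevertheless, it can learn polynomially worse than both. In a Gaussian bandit with a confidence ellipsoid updated after every sample, the hard actor has sublinear cumulative regret, and canonical softening adds only $\widetilde O(\tau)$ per round to our bound. Over long horizons the relaxed actor loses $\widetilde\Theta((K^2\tau)^{1/3})$ per round, in the worst case over means and initial sample sizes. Refitting the critic less often improves the exponent continuously from $1/3$ to $1$. With confidence intervals and moderately delayed refits, we determine the whole regret rate, which is $\widetilde\Theta(K\sqrt T)$ for the hard actor. This exploration relies on reward noise to break ties: with binary rewards, even the hard actor can have nearly linear regret.

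## 1 INTRODUCTION

A decision rule that is used repeatedly acts on the current evidence and also determines what evidence arrives next. Greedy and pessimistic rules can fail at the second task and settle on an inferior action (Banihashem et al., 2023). Optimistic rules avoid this by choosing the action with the largest plausible value (Auer et al., 2002).

Worst-case regret treats uncertainty in a third way. It charges the actor for neglecting an action that might be good, and also for choosing one that might be bad. Manski (2008) proposed applying this criterion to successive cohorts, and Wang et al. (2026) applied it to learned reward models. Anonymous (2026) brought it to actor-critic learning. That paper softens the hindsight maximum to obtain *canonical soft regret*, and then applies Jensen's inequality to obtain the *relaxed regret* minimized by DR3O.

The guarantees for DR3O compare these objectives while the critic is fixed. We ask what happens when the actor supplies the critic's data. Does minimizing one-step regret lead to small cumulative regret? If it does, do the two approximations preserve this property?

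We answer both questions for multi-armed bandits. A regret actor explores at least in proportion to the gap between the two largest upper confidence bounds, and it can stop exploring when they tie. Continuous noise makes close ties rare. The Jensen step, however, turns every gap smaller than $\tau$ into a tie, and a frequently updated critic has many chances to produce one.

We make four contributions.

- **Learning without added exploration.** The hard actor has sublinear regret under Gaussian rewards for every sign-symmetric ambiguity geometry. To our knowledge, this is the first cumulative-regret guarantee for the rule with many actions.
- **A sharp cost of relaxation.** We prove matching bounds on the loss caused by the temperature, for every refit frequency in our model. For ellipsoids, they separate relaxed regret from canonical regret.
- **An exact rate for confidence intervals.** When an estimate based on $n$ samples waits for at least $\sqrt n$ new ones, we determine the dependence on $K$, $T$ and $\tau$ up to logarithms.
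- **An extension to shared features.** For any fixed finite feature set, a doubling refit schedule gives regret $\sqrt T+\tau T$ up to logarithms.

## 2 Decision model and the learning loop

There is one state, with $K\ge2$ actions and a horizon $T\ge K$. Let $\mathcal Q\subset\mathbb R^K$ be a compact convex set of plausible critics. For an action distribution $\pi$ and a temperature $\tau\in[0,1]$, put

$$f_z(\pi)=\max_{Q\in\mathcal Q}\{Q_z-\pi\cdot Q\},\qquad \mathrm S_\tau(v)=\tau\log\frac1K\sum_z e^{v_z/\tau},\qquad \mathrm S_0(v)=\max_z v_z.$$

With a uniform reference, the relaxed and canonical objectives of Anonymous (2026) are

$$\overline{\mathcal R}_\tau(\pi)=\mathrm S_\tau(f(\pi)),\qquad \mathcal R^{\rm can}_\tau(\pi)=\max_{Q\in\mathcal Q}\{\mathrm S_\tau(Q)-\pi\cdot Q\}.\tag{1}$$

Hard regret is $\mathcal R_0=\overline{\mathcal R}_0$. That paper shows

$$\mathcal R_0-\tau\log K\le\mathcal R^{\rm can}_\tau\le\overline{\mathcal R}_\tau\le\mathcal R_0.\tag{2}$$

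### 2.1 WHY SHOULD A REGRET ACTOR EXPLORE?

One uncertain alternative receives a positive share whenever it might be better than a safe action. Two alternatives can block each other.

**Example 1** (Two risky assets)**.** A safe asset returns $5\%$, and a risky one has plausible range $[2\%,6\%]$. The risky share $x$ minimizes $\max\{3x,1-x\}$, so $x=1/4$. Now add a second risky asset with range $[(2+g)\%,(6+g)\%]$ and share $y$, where $0\le g<2$. The worst-case regret becomes

$$\max\{0,\,1-4x,\,1+g-4y\}+3x+(3-g)y.$$

It is minimized at $x=0$ and $y=g/4$. At $g=0$ neither risky asset is tried, so neither range is ever revised.

Stoye (2007) found that minimax regret can fail to diversify when there are three or more options. Our question is how often learning leads to such a position.

### 2.2 MODELING THE LOOP

Action $i$ gives independent $N(\mu_i,1)$ rewards, with $\mu_i\in[-1,1]$. The initial buffer holds an arbitrary deterministic positive number of rewards from each action. The estimate $\widehat Q_i$ averages the first $n_i$ rewards of action $i$. It is refitted as soon as

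$$b(n_i)=\lceil n_i^{1-\alpha}\rceil$$

new rewards of that action have arrived, where $\alpha\in[0,1]$. Thus $\alpha=1$ refits after every sample, and $\alpha=0$ refits when the count doubles.

Let $\delta^2=C_0\log(KT)$ for a sufficiently large constant $C_0$. Define

$$w_i=\delta/\sqrt{n_i},\qquad u_i=\widehat Q_i+w_i,\qquad \ell_i=\widehat Q_i-w_i,\qquad \mathcal Q=\{(\widehat Q_i+w_i\xi_i)_i:\xi\in\mathcal B\}.$$

The *geometry* $\mathcal B$ is a compact convex set that is invariant under coordinate sign changes. It satisfies $B_1\subseteq\mathcal B\subseteq B_\infty$, where $B_k$ is the unit $\ell_k$ ball. The choice $B_2$ is the feature ellipsoid of DR3O with one-hot features. The choice $B_\infty$ is a product of confidence intervals.

In round $t$, the actor draws $A_t$ from an exact minimizer $\pi_t$ of its objective. It sees rewards only through the critic, and the choice among minimizers is otherwise arbitrary. We write $\overline{\rm Reg}_T(\tau)$ and ${\rm Reg}^{\rm can}_T(\tau)$ for the supremum of

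$$\mathbb E\sum_{t=1}^T\Big(\max_i\mu_i-\pi_t\cdot\mu\Big)$$

over means and initial counts, under the two objectives in (1). Tildes hide fixed powers of $\log(KT)$.

## 3 From one-step regret to exploration

### 3.1 THE ACTOR RESPONDS TO THE TOP GAP

Let $a$ be an action with the largest upper bound, and let $g$ be its lead over the second largest. We measure exploration by the expected width $m=\pi\cdot w$ of the chosen action. We measure what remains to be learned by

$$\gamma=\min_i(\Delta_i+w_i),\qquad \Delta_i=\max_j\mu_j-\mu_i.$$

This quantity never increases, and it is small once some nearly optimal action is well estimated. Call an estimate *accurate* if $|\widehat Q_i-\mu_i|\le w_i/1000$.

**Proposition 1** (Exploration from the top gap)**.** *Put $\varepsilon_\tau=\delta^2\tau+1/T$.*

*(a) If $\pi$ minimizes $\overline{\mathcal R}_\tau$ and $g\ge\varepsilon_\tau$, then $m\ge\min\{g/4,w_a\}$. For $\mathcal B=B_\infty$, the same bound holds for $\pi_aw_a$.*

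*(b) Let $\mathcal B\subseteq B_2$ and $\tau>0$, and let all estimates be accurate. If $\pi$ minimizes $\mathcal R^{\rm can}_\tau$, $g\ge1/T$ and $\gamma\ge\delta^2\tau$, then $m\ge\min\{g/4,\gamma/400\}$.*

In (a) the temperature must be small compared with $g$. In (b) it need only be small compared with $\gamma$. The reason is that one perturbation in an ellipsoid cannot raise two actions to their upper bounds at once. Each canonical worst-case critic therefore has a clear best action, even near a tie. The Jensen step gives every action its own perturbation, and the comparator then splits its weight between the tied actions.

### 3.2 NOISE MAKES CLOSE CONTESTS RARE

Let $\zeta$ be the first round with an inaccurate estimate, or $T+1$ if there is none. An *$r$-contest* is a pair of actions, together with their two counts, that holds the top two upper bounds in some round $t<\zeta$ with $\gamma_t>r$ and $g_t\le r/2$. A contest has a fixed gap and is counted once, however long it lasts.

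**Proposition 2** (Density of close contests)**.** *For any of the three actors, any $r\in(0,1]$ and any measurable $\psi\ge0$,*

$$\mathbb E\sum_{r\text{-contests}}\psi(g)\le CK^2\delta^6r^{-1-2\alpha}\int_0^r\psi(y)\,\mathrm dy.\tag{3}$$

For $\alpha=1$, a union bound over refits would give $r^{-4}$. We obtain $r^{-3}$ by showing that refits which may land near a competitor lower a bounded potential in expectation.

## 4 Which regret should the actor minimize?

From now on, write

$$p=\frac1{1+2\alpha}\in[1/3,1].$$

**Theorem 1** (Upper bounds)**.** *For every geometry,*

$$\overline{\rm Reg}_T(\tau)=\widetilde O\Big(T\big[K^2(\tau+\sqrt{K/T})\big]^p\Big).$$

*If $\mathcal B\subseteq B_2$, then*

$${\rm Reg}^{\rm can}_T(\tau)=\widetilde O\Big(T\big[K^2\sqrt{K/T}\big]^p+\tau T\Big).$$

For fixed $K$, the hard actor thus has sublinear regret under every schedule, and regret $\widetilde O(\sqrt T)$ under doubling.

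**Theorem 2** (Lower bounds)**.** *Let $K\ge4$ and $0\le\tau\le1/(100\log\delta)$. For every geometry,*

$$\overline{\rm Reg}_T(\tau)=\widetilde\Omega\Big(\min\big\{T,\ K\sqrt T+(K^2\tau)^pT\big\}\Big).$$

*If the rewards instead take values in $\{-1,1\}$, the worst-case regret is $\widetilde\Omega(T)$, including at $\tau=0$.*

**Corollary 1** (The cost of relaxation)**.** *If $K\ge4$ and $\sqrt{K/T}\le\tau\le\min\{K^{-2},1/(100\log\delta)\}$, then for every geometry*

$$\overline{\rm Reg}_T(\tau)=\widetilde\Theta\big((K^2\tau)^pT\big).$$

The ordering (2) therefore does not carry over to learning. Take the ellipsoid with $K=4$, $\alpha=1$ and $\tau=T^{-1/6}$. The hard and canonical actors have regret $\widetilde O(T^{5/6})$, while the relaxed actor has worst-case regret $\widetilde\Theta(T^{17/18})$.

An informal count explains the cube root. Near count $n$, an upper bound descends a distance of about $n^{-1/2}$ in steps of about $1/n$, so it sets about $\sqrt n$ record lows. Two actions have records within $\tau$ of each other with probability about $\tau n^{3/2}$, and each then blocks the other. Among $K^2$ pairs, this first happens at accuracy $n^{-1/2}\approx(K^2\tau)^{1/3}$.

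**Choosing the temperature.** For fixed $K$, (2) suggests that $\tau=T^{-1/2}$ should be compatible with $\widetilde O(\sqrt T)$ regret. With per-sample refits, Theorem 2 shows that a small temperature must in fact be $\widetilde O(T^{-3/2})$. With doubling, Theorem 1 shows that $T^{-1/2}$ is enough.

## 5 Two uncertainty geometries

### 5.1 CONFIDENCE INTERVALS

For intervals, Proposition 1 guarantees that the leading action itself is sampled. This lets us bound the duration of each contest.

**Theorem 3** (Exact rate for intervals)**.** *For $\mathcal B=B_\infty$,*

$$\overline{\rm Reg}_T(\tau)=\widetilde O\Big(K\sqrt T+T\big[K^2(\tau+1/T)\big]^p\Big).$$

*Hence the Gaussian lower bound in Theorem 2 is tight whenever $\alpha\le1/2$ or $\tau\ge1/T$.*

For $\alpha\le1/2$ and $4\le K\le\sqrt T$, the hard actor has regret $\widetilde\Theta(K\sqrt T)$. It matches optimism in the horizon and is worse by a factor $\sqrt K$, up to logarithms.

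### 5.2 SHARED FEATURES

Suppose $\mu_i=x_i^\top\theta$ for distinct features $x_i$ that span $\mathbb R^d$. Let $\widehat\theta$ be the least-squares fit to the first $n_i$ rewards of each action, and take

$$H=\sum_in_ix_ix_i^\top,\qquad \mathcal Q=\{(x_i^\top\theta')_i:\|\theta'-\widehat\theta\|_H\le\delta\sqrt K\}.$$

**Theorem 4** (Feature ellipsoids)**.** *In this model with $\alpha=0$,*

$$\overline{\rm Reg}_T(\tau)=\widetilde O\big(K^4(2+\log_2T)^K(\sqrt T+\tau T)\big).$$

The dependence on $K$ is crude, but the bound involves no condition number of the features.

## 6 Conclusion

Worst-case regret minimization explores by itself when reward noise separates competing upper bounds. With an ellipsoid, canonical softening preserves this mechanism. The Jensen relaxation weakens it by an amount determined by the refit schedule.

These results concern one state and exact minimization, with no entropy bonus or action noise, so they do not contradict the deep-learning experiments for DR3O. Our lower bounds use unequal initial counts, and we do not claim them for a start with one sample per action. We have determined the exact rate of the hard actor only for intervals with $\alpha\le1/2$. For intervals with $\alpha=1$, our bounds are $K\sqrt T$ and $(KT)^{2/3}$.

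# A Proofs of the upper bounds

## A.1 Preliminaries

The letters $c,C$ denote positive absolute constants that do not depend on $C_0$. We use without comment that $C_0$ is large. At $\tau=0$, read $e^{-x/\tau}=0$ for $x>0$. We draw each action's reward sequence in advance and reveal each block only when it enters the critic.

A *witness* for $z$ is a critic attaining $f_z(\pi)$. The next lemma is the first-order condition for the gradient of Anonymous (2026, Proposition 4), extended to nonsmooth points.

**Lemma 1** (Optimality)**.** *Every minimizer $\pi$ is supported on the maximizers of some $\widetilde Q\in\mathcal Q$ of the following form.*

*For $\overline{\mathcal R}_\tau$, we have $\widetilde Q=\sum_zq_zQ^z$, where $Q^z$ is a witness for $z$ and $q$ is the distribution proportional to $e^{f_z(\pi)/\tau}$. At $\tau=0$, $q$ is some distribution on the maximizers of $f(\pi)$.*

*For $\mathcal R_\tau^{\rm can}$, $\widetilde Q$ is a convex combination of maximizers in (1).*

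*Proof.* The objectives are finite convex functions on $\mathbb R^K$. By Danskin's theorem and the convex chain rule, their subgradients are the vectors $-\widetilde Q$ just described. At a minimizer over the simplex, one of them satisfies $\widetilde Q\cdot(\pi'-\pi)\le0$ for every distribution $\pi'$. □

In particular, every played action satisfies $u_i\ge\max_j\ell_j$.

Put $F_z=f_z(\pi)+\pi\cdot\widehat Q$. Since $B_1\subseteq\mathcal B\subseteq B_\infty$,

$$u_z-\pi_zw_z\le F_z\le u_z-2\pi_zw_z+m,\tag{4}$$

with equality on the right for $B_\infty$. Hence $|F_z-u_z|\le m$.

**The law of a refit.** Consider an accurate estimate with count $n$, and put $b=b(n)$ and $\eta=b/(n+b)$. The increment of its upper bound is conditionally Gaussian, with mean $\eta(\mu_i-\widehat Q_i)-w_i(1-\sqrt{1-\eta})$ and standard deviation $\sigma=\sqrt b/(n+b)$. We have $\eta/2\le1-\sqrt{1-\eta}\le\eta\le2n^{-\alpha}$ and $b\le n$. Therefore

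$$\text{mean increment}\in[-3\delta n^{-1/2-\alpha},\,0],\qquad \tfrac12n^{-(1+\alpha)/2}\le\sigma\le2n^{-(1+\alpha)/2}.\tag{5}$$

**Consequences of accuracy.** A Gaussian union bound gives $\Pr(\zeta\le T)\le1/T$. In the rest of Appendix A, shift all values so that $\max_i\mu_i=0$. Before round $\zeta$,

$$\max_j\ell_j\ge-2\gamma,\qquad u_a\ge\tfrac34\gamma,\qquad u_i+\Delta_i\le\tfrac54w_i,\qquad u_i\ge0\ \Rightarrow\ w_i\ge\gamma/3.\tag{6}$$

The first bound uses an action attaining $\gamma$, and the second uses an optimal action. The last follows from the third and $\gamma\le\Delta_i+w_i$.

**Total width.** At its $k$th play, an action has count at least $k/2$, and hence width at most $\delta\sqrt{2/k}$. This gives the first bound below. Azuma's inequality then gives the second with probability at least $1-1/T$:

$$\sum_tw_{A_t}\le3\delta\sqrt{KT},\qquad \sum_tm_t\le4\delta^2\sqrt{KT}.\tag{7}$$

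## A.2 The top gap

*Proof of Proposition 1.* (a) Suppose $m<g/4$. By (4), $F_a-F_z>g/2$ for $z\ne a$. Thus

$$2(1-q_a)w_a\le2K\delta e^{-\delta^2/2}\le\frac1{2T}\le\frac g2.$$

The witness for $a$ satisfies $Q^a_a\ge F_a-m\ge u_a-2m$, and every plausible critic has $Q_a\ge u_a-2w_a$. Consequently,

$$\widetilde Q_a\ge u_a-2m-2(1-q_a)w_a>u_a-g\ge\widetilde Q_z\qquad(z\ne a).$$

Lemma 1 forces $\pi_a=1$, so $m=w_a$.

For $B_\infty$, suppose $\pi_aw_a<g/4$ and $\pi_a<1$. Equality in (4) again gives $F_a-F_z>g/2$. The witness now has $Q^a_a=u_a$, so $\widetilde Q_a\ge u_a-g/2$. This forces $\pi_a=1$, a contradiction.

(b) Suppose $m<\min\{g/4,\gamma/400\}$. Let $Q=(\widehat Q_i+w_i\xi_i)_i$ be any maximizer in (1), and let $z$ maximize $Q_z$. Compare $Q$ with the plausible critic that raises only action $a$ to $u_a$. This gives

$$\tau\log\sum_je^{Q_j/\tau}\ge u_a-2m.\tag{8}$$

Since $\tau\log K\le\gamma/200$, we obtain $Q_z\ge u_a-\gamma/100>0$. By (6), $w_z\ge\gamma/3$. Also $(1-\xi_z)w_z=u_z-Q_z\le\gamma/100$, so $\xi_z\ge0.97$.

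As $\xi\in B_2$, every $j\ne z$ has $|\xi_j|<1/4$. Applying (6) separately to $u_j\ge0$ and $u_j<0$ gives

$$Q_j\le u_j-\tfrac34w_j\le u_a-\gamma/4\le Q_z-\gamma/5.$$

Substituting in (8) yields $Q_z\ge u_a-2m-\tau Ke^{-\delta^2/5}>u_a-g$, so $z=a$.

Thus $a$ is the unique best action of every maximizer, and hence of $\widetilde Q$. Lemma 1 gives $m=w_a\ge\gamma/3$, a contradiction. □

## A.3 Counting contests

*Proof of Proposition 2.* By (6), both actions in an $r$-contest have positive upper bounds and widths at least $r/3$. If both have their initial counts, the difference of their upper bounds is Gaussian with standard deviation at least $r/(3\delta)$. These contests contribute at most $CK^2\delta r^{-1}\int_0^r\psi$.

**Assigning a scale.** The counts of any other contest are first reached when one of its actions, $i$, is refitted at the end of a round $s<\zeta$. Let $j$ be the other action, let $w_i$ be the width before the refit, and let $u_i'>0$ be the new upper bound. Apply (6) in a round where the contest occurs. Since widths only decrease,

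$$\gamma_s\le\Delta_i+w_i\le3w_i,\qquad u_j\le u_i'+r/2\le3w_i.$$

Also $\gamma_s>r$. Let $\rho$ be the least number $2^kr$ that is at least $\max\{\gamma_s,u_j\}$. Then

$$\gamma_s\le\rho,\qquad0\le u_j\le\rho,\qquad w_i\ge\rho/6.\tag{9}$$

Fix $i,j$ and $\rho\le6\delta$. Call a round $s<\zeta$ *relevant* if it ends with a refit of $i$ and satisfies (9). Relevance is determined before the new block is revealed. Let $\nu_s$ be the conditional density of $u_i'$. We claim that, for every $|y|\le\rho$,

$$\mathbb E\sum_{s\text{ relevant}}\nu_s(u_j+y)\le C\delta^6\rho^{-1-2\alpha}.\tag{10}$$

To deduce (3), multiply by $\psi(|y|)$, integrate over $|y|\le r$, and sum over $i,j$ and $\rho=2^kr$.

**A supermartingale.** Fix $y$. From the first round with $\gamma\le\rho$ until $\zeta$, follow

$$\Psi=\max\big\{-9\rho,\ \min\{u_i,\ u_j+y,\ 2\rho\}\big\}.$$

It changes only when $i$ or $j$ is refitted. Let $x$ be the current value of the affected argument, either $u_i$ or $u_j+y$. That action has just been played, so Lemma 1 and (6) give $x\ge-3\rho$. By (5), the new value is $x_0+\sigma Z$, where $x_0\le x$ and $Z$ is standard normal.

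As a function of this argument, $\Psi$ has the form $\Phi(\cdot)=\max\{-9\rho,\min\{\cdot,M\}\}$ with $M\le2\rho$. If $M<-3\rho$, then $\Phi(x)$ is the maximum of $\Phi$, and $\Psi$ cannot increase. Otherwise, put $D=|x_0-M|$. For every $v\ge0$,

$$2\Phi(x)-\Phi(x_0+v)-\Phi(x_0-v)\ge\min\{\rho,(v-D)_+\}.\tag{11}$$

Indeed, if $x_0-v\le-9\rho$, the left side is at least $-6\rho-2\rho+9\rho=\rho$. In the remaining case,

$$\Phi(x_0+v)+\Phi(x_0-v)\le\min\{2x_0,\,2M,\,M+x_0-v\}=2\min\{x_0,M\}-(v-D)_+,$$

and $\min\{x_0,M\}\le\Phi(x)$.

Averaging (11) over $v=\sigma|Z|$ shows that $\Psi$ is a supermartingale. Its total expected decrease is at most $11\rho$.

**Charging the density.** In a relevant round, $M=u_j+y\ge-\rho$. By (5) and (9),

$$\sigma/\delta\ge h_0:=\frac1{2\delta}\Big(\frac{\rho}{6\delta}\Big)^{1+\alpha},\qquad h_0\le\rho.$$

Let $\phi$ be the standard normal density. If $D\le\delta\sigma$, then by (11) the conditional expected decrease is at least

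$$h_0\Pr\Big(Z\ge\frac D\sigma+\frac1\delta\Big)\ge\frac{h_0}\delta\,\phi\Big(\frac D\sigma+\frac2\delta\Big)\ge e^{-4}\frac{h_0}\delta\,\phi\Big(\frac D\sigma\Big)\ge e^{-4}h_0^2\,\nu_s(M).$$

If $D>\delta\sigma$, then $\nu_s(M)\le e^{-\delta^2/2}/\sigma\le1/(Th_0)$. The left side of (10) is therefore at most $11e^4\rho/h_0^2+1/h_0$, which proves the claim. □

## A.4 From contests to cumulative regret

Let $N_r=\#\{t<\zeta:\gamma_t>r\}$. Before $\zeta$, Lemma 1 and (6) show that a played action has $\Delta_i\le2w_i+2\min\{\gamma,1\}$. By (7), the expected regret is at most

$$2+6\delta\sqrt{KT}+2\int_0^1\mathbb EN_r\,\mathrm dr.\tag{12}$$

We will use $N_r\le T$ together with

$$\int_0^1\min\{1,(r_0/r)^k\}\,\mathrm dr\le r_0(1+\log T)\qquad(k\ge1,\ r_0\ge1/T).\tag{13}$$

*Proof of Theorem 1.* Fix $r$. Let $G$ be the minimum of $r/2$ and the gaps of all $r$-contests. For the relaxed actor, if $G\ge\varepsilon_\tau$, Proposition 1(a) and (6) give $m_t\ge G/4$ in every round counted by $N_r$.

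Put $\epsilon=800\delta^2(\tau+\sqrt{K/T})\ge\varepsilon_\tau$. Whenever (7) holds, it follows that $N_r\le T\min\{1,\epsilon/G\}$. Proposition 2 with $\psi(y)=\min\{1,\epsilon/y\}$ gives

$$\mathbb EN_r\le1+\frac{2T\epsilon}r+CTK^2\delta^6r^{-1-2\alpha}\epsilon(1+\log T)=\widetilde O(TK^2\epsilon r^{-1-2\alpha}).$$

Equations (12) and (13) prove the first bound.

For the canonical actor, values $r<\delta^2\tau$ contribute at most $2\delta^2\tau T$ to (12). For larger $r$, Proposition 1(b) gives $m_t\ge G/200$ whenever $G\ge1/T$. The same argument then applies with $\epsilon=800\delta^2\sqrt{K/T}$. □

*Proof of Theorem 3.* We show that

$$\mathbb EN_r=\widetilde O\big(K^2r^{-2}+K^2(T\tau+1)r^{-1-2\alpha}\big).\tag{14}$$

This is trivial if $r<2\varepsilon_\tau$, so assume otherwise.

A round counted by $N_r$ with $g_t>r/2$ has $w_a\ge r/3$ and $\pi_aw_a\ge r/8$. The width bound $\delta\sqrt{2/k}$ gives

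$$\sum_tw_{A_t}\mathbf 1\{w_{A_t}\ge r/3\}\le12K\delta^2/r.$$

The expected number of these rounds is thus at most $96K\delta^2/r^2$.

Every other counted round belongs to an $r$-contest. If its gap satisfies $g\ge\varepsilon_\tau$, its leader is played with probability at least $g/(4w_a)$ in each of its rounds. The contest ends permanently after at most $b(n_a)$ such plays. Conditional on the past at its first appearance, its expected number of rounds is therefore at most

$$\frac{4b(n_a)w_a}g\le\frac{8\delta n_a^{1/2-\alpha}}g\le\frac{24\delta^2(1+r^{2\alpha-1})}g,$$

where we used $1\le n_a\le9\delta^2/r^2$. Apply Proposition 2 with $\psi$ equal to the last expression for $g\ge\varepsilon_\tau$, and equal to $T$ for smaller $g$. This proves (14), and (12) and (13) give the upper bound.

For tightness when $\alpha\le1/2$, note that $p\ge1/2$. Hence $T(K^2/T)^p\le K\sqrt T$ if $K^2\le T$. If $K^2>T$, use the trivial bound $2T$. □

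## A.5 Shared features

*Proof of Theorem 4.* Put $\beta=\delta\sqrt K$, and in this proof set

$$\widehat Q_i=x_i^\top\widehat\theta,\qquad w_i=\beta\|x_i\|_{H^{-1}},\qquad u_i=\widehat Q_i+w_i,\qquad d_{ij}=\beta\|x_i-x_j\|_{H^{-1}}.$$

Since $w_i\le\beta/\sqrt{n_i}$, (7) holds with an extra factor $\sqrt K$. The triangle inequality gives $|F_z-u_z|\le m$ and $|w_i-w_j|\le d_{ij}$. Let $\bar X_i$ be the sample means used in the fit. Least squares is a projection, so with probability at least $1-1/T$, in every round,

$$\|\widehat\theta-\theta\|_H^2\le\sum_in_i(\bar X_i-\mu_i)^2\le\beta^2.$$

On this event $\mu\in\mathcal Q$, and the regret of a round is at most $\mathcal R_0(\pi)$.

At most $J=(2+\log_2T)^K$ count vectors are reachable. For each fixed count vector, $u_i-u_j$ is Gaussian with standard deviation $d_{ij}/\beta$. Let $\chi$ be the minimum of $|u_i-u_j|/d_{ij}$ over these vectors and all $i\ne j$. Then $\Pr(\chi\le y)\le K^2J\beta y$.

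Lemma 1 gives $\pi\cdot\widetilde Q\ge\widetilde Q_a$. Also, $u_z\le u_a$ implies $\widehat Q_z-\widehat Q_a\le d_{za}$. Hence

$$q\cdot f\le\sum_zq_z(Q^z_z-Q^z_a)\le2\sum_zq_zd_{za}\le\frac2\chi\sum_zq_z(u_a-u_z).$$

The Gibbs weights satisfy $\max_zf_z-q\cdot f\le\tau\log K$, and $u_a-u_z\le f_a-f_z+2m$. Therefore

$$\mathcal R_0(\pi)\le\tau\log K+\frac{4m+2\tau\log K}{\chi}.$$

Except with probability $2/T$, the cumulative regret is thus at most $T\tau\log K+\min\{2T,L/\chi\}$, where $L=16\delta^2K\sqrt T+2T\tau\log K$. Integrating the tail bound for $\chi$ gives $\mathbb E\min\{2T,L/\chi\}\le K^2J\beta L(1+\log 2T)$. □

# B Proof of the lower bounds

## B.1 The instance

Let $n$ be the least integer at least $\delta^2$ such that $K^2(\tau n^{1/2+\alpha}+n/T)\ge1$. Put

$$W=\frac\delta{\sqrt n}\le1,\qquad h=K^{-2}n^{-1/2-\alpha},\qquad\Delta=\frac1{100\sqrt n}.$$

Then

$$h\le\tau+n^{1/2-\alpha}/T,\qquad W\ge90\tau\log\delta.\tag{15}$$

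The first inequality restates the definition of $n$. For the second, if $n=\lceil\delta^2\rceil$, use $W\ge0.9$ and the assumption on $\tau$. Otherwise, minimality gives $K^2\tau\sqrt{n-1}<1$, so $W\ge\delta\tau$.

The instance has three kinds of actions.

- Action $0$ has mean $0$ and enough initial samples that $w_0\le\min\{h,\Delta/4\}$.
- Action $1$ has mean $\Delta$ and $10^4n$ initial samples, so $w_1=W/100=\delta\Delta$.
- The other $K-2$ actions, called *rivals*, have mean $-0.9W$ and $n$ initial samples.

Let $\mathcal E$ be the event that the estimates of action $0$ and of the rivals are accurate initially and after each of their first $T+n$ refits. This is an event about the reward sequences alone. Since $n\le T+\delta^2+1$, we have $\Pr(\mathcal E)\ge1-\delta^{-3}$.

The initial estimate of action $1$ is $N(\Delta,\Delta^2)$. It is at most $-\Delta$ with probability at least $0.02$, independently of the other reward sequences.

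## B.2 Two rivals block each other

**Lemma 2** (Blocking)**.** *Suppose that action $0$ and the rivals have accurate estimates, and that action $1$ has its initial count and $\widehat Q_1\le-\Delta$. If at least two rivals have upper bounds at least $0.08W$, then $\pi_1=0$ and*

$$\pi_iw_i\le(u_i-u_j-2\tau+w_0)_+\qquad\text{for all distinct rivals }i,j.$$

*Proof.* Let $i\ne0$ have $\pi_i>0$. A witness for $z\ne i$ has $Q^z_i\le\widehat Q_i$, since otherwise changing the sign of $\xi_i$ would increase its objective. Lemma 1 gives

$$\widehat Q_i+q_iw_i\ge\widetilde Q_i\ge\widetilde Q_0\ge-2w_0\ge-\Delta/2.$$

Thus $\pi_1>0$ requires $q_1\ge1/(2\delta)$. A rival has $\widehat Q_i\le-0.899W$ and $w_i\le W$, so it needs $q_i\ge0.89$. At most one rival can therefore have positive mass.

Suppose rival $i$ does. Every other rival $j$ has $\pi_j=0$ and $q_j\le0.11$. Since $0.89/0.11>e^2$, we have $F_i\ge F_j+2\tau$. By (4),

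$$\pi_iw_i\le u_i-u_j-2\tau+w_0+\pi_1w_1.\tag{16}$$

Choose $j\ne i$ with $u_j\ge0.08W$. Using $u_i\le0.101W$ and $w_0+w_1\le0.011W$, we get $m\le0.043W$. This also holds if no rival has positive mass.

In either case, $F_1\le u_1+m\le0.06W$, while some rival of zero mass has $F_j\ge0.08W$. By (15),

$$q_1\le e^{-0.02W/\tau}\le\delta^{-1.8}<1/(2\delta).$$

Hence $\pi_1=0$, and (16) finishes the proof. □

## B.3 Close records exist

For a rival $i$, let $U_i(k)$ be its upper bound after $k$ refits. A *record* is a term of this sequence that is smaller than all earlier terms. The initial term is a record.

**Lemma 3** (Close records)**.** *With probability at least $c\delta^{-2}$, the event $\mathcal E$ holds and two distinct rivals have records that are at least $0.08W$ and differ by at most $h$.*

*Proof.* **Case $n^\alpha<\delta^2$.** The initial values are independent $N(0.1W,1/n)$ variables, and on $\mathcal E$ they exceed $0.08W$. Let $X$ count the pairs within distance $h$. Then $\mathbb EX$ has order $K^2h\sqrt n=n^{-\alpha}\le1$. Two distinct pairs are both close with probability at most $C(h\sqrt n)^2$, so $\mathbb EX^2\le C\,\mathbb EX$. The second-moment inequality gives $\Pr(X>0)\ge c\delta^{-2}$. Subtracting $\Pr(\mathcal E^c)\le\delta^{-3}$ proves this case.

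**Case $n^\alpha\ge\delta^2$.** Put $\bar\sigma=n^{-(1+\alpha)/2}$. Let $V_i$ follow $U_i$ up to and including the first estimate that is inaccurate or has count above $2n$. After that, let $V_i$ take independent $N(0,\bar\sigma^2)$ steps. If the initial estimate is inaccurate, start $V_i$ at $0.1W$ instead.

The processes $V_i$ are independent, start above $0.09W$, and almost surely fall below every level. By (5), each step is conditionally Gaussian, with mean in $[-3\bar\sigma,0]$ and standard deviation in $[\bar\sigma/4,2\bar\sigma]$. An accurate rival with $u_i\ge0.08W$ has $w_i\ge0.97W$, and so has count at most $2n$. On $\mathcal E$, therefore, $V_i$ and $U_i$ agree until they fall below $0.08W$.

Place $\lfloor0.01W/h\rfloor\ge K^2n^\alpha$ disjoint cells $[y-h,y)$ in $[0.08W,0.09W]$. Say that $i$ *marks* a cell if the first value of $V_i$ below $y$ lies in that cell. Such a value is a record.

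Condition on the index of this first value and on all earlier values of $V_i$. This determines the marks of $i$ in all higher cells. The next value is a Gaussian conditioned to lie below $y$, and before that conditioning its mean is at least $y-3\bar\sigma$. The standard normal hazard rate is increasing, so it is at least $\phi(12)$ on $[-12,\infty)$. The conditional probability of a mark is thus at least

$$1-e^{-\phi(12)h/(2\bar\sigma)}\ge cK^{-2}n^{-\alpha/2}.$$

Given all marks in higher cells, the rivals remain independent. At least two of them therefore mark the current cell with conditional probability at least $cK^{-2}n^{-\alpha}$. Running through the cells from the top, some cell is marked twice with probability at least $1-e^{-c}$. Subtracting $\Pr(\mathcal E^c)$ completes the proof. □

## B.4 The optimal action is never played

*Proof of Theorem 2.* Condition on reward sequences for which the event of Lemma 3 holds and the initial estimate satisfies $\widehat Q_1\le-\Delta$. These have probability at least $c\delta^{-2}$. Fix two rivals $i,j$ and their close records.

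Until one of them moves past its record, both upper bounds are at least $0.08W$. By induction on rounds, Lemma 2 applies throughout this period and action $1$ is not played. Whenever $i$ is at its record during this period, $u_i-u_j\le h$. Lemma 2 and (15) then give

$$\pi_iw_i\le2(h-\tau)_+\le2n^{1/2-\alpha}/T.$$

Moving past the record takes $b(n_i)$ plays, and $b(n_i)w_i\ge\delta n^{1/2-\alpha}/2$. By Markov's inequality, the probability that $i$ is the first to do so within $T$ rounds is at most $4/\delta$. The same holds for $j$.

With conditional probability at least $1/2$, action $1$ is therefore never played. The expected regret is at least $c\delta^{-2}T/\sqrt n$. The Gaussian bound follows from

$$n\le1+\max\big\{\delta^2,\ \min\{T/K^2,(K^2\tau)^{-2p}\}\big\}.$$

For rewards in $\{-1,1\}$, use the same construction with $n=\lceil\delta^2\rceil$ and $w_0\le\min\{\Delta/4,1/(10T)\}$. Lemma 2 still holds, because it needs only $w_0\le\Delta/4$ and the second inequality in (15). Hoeffding's inequality gives $\Pr(\mathcal E)\ge1-\delta^{-3}$, and the Berry–Esseen theorem gives $\Pr(\widehat Q_1\le-\Delta)\ge0.01$.

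Two fixed rivals have independent, identically distributed initial estimates with $n+1$ possible values. These are equal with probability at least $1/(n+1)$. All three events thus hold with probability at least $c\delta^{-2}$. In that case, until one of the two rivals is played, Lemma 2 gives $\pi_1=0$ and gives each of them mass at most $w_0/W\le1/(9T)$. With probability at least $1/2$, neither is ever played. The expected regret is at least $cT/\delta^3$. □

# C Related literature

**Regret as a decision criterion.** The closest work is Anonymous (2026), from which we take the three objectives, the witnesses and the ordering (2). It distinguishes one-step regret from cumulative regret and analyzes only the former. Wang et al. (2026) solve the static $\ell_1$ problem and introduce a log-sum-exp version of it. The idea of repeating the static rule as data accumulate is Manski's adaptive minimax-regret criterion (Manski, 2008). With a status quo and one innovation, he shows that it diversifies and thereby generates information. Stoye (2007) shows that static diversification can fail with more treatments. Theorems 1–3 quantify the effect of that failure on learning.

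**Myopic learning.** Banihashem et al. (2023) study agents who choose indices within confidence intervals. Their positive results use optimistic agents, and their failure bounds for general such agents become vacuous once the intervals have logarithmic confidence parameters. Our actors have no optimistic component built in, and our lower bounds hold while the confidence sets are valid. Slivkins et al. (2025) characterize when greedy learning succeeds and, as we do, require success for every amount of initial data. Other known sources of implicit exploration include perturbed contexts (Kannan et al., 2018) and curved action sets (Ben Yahmed et al., 2026). Our model has neither.

**Proof techniques.** Using random perturbations to separate the best option from the second best is standard in smoothed analysis (Beier & Vöcking, 2006). In Proposition 2 the actor chooses adaptively which value is perturbed next. Our potential handles this through a discrete analogue of the Tanaka-formula bound on local time. The union bound over doubling count vectors in Theorem 4 is a simple form of the profile argument of Zhang et al. (2024).
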